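# When Fiducial Model Probabilities Collapse in High Dimensional Sparse Additive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized fiducial inference equips a high dimensional sparse additive model with a probability distribution on the candidate models. In the applications reported with the method, one model always received more than half of the probability. This paper asks whether such a majority is evidence for that model. Suppose that each function has $h$ spline coefficients and that candidate models contain at most $k$ of the $p$ covariates. Assume Gaussian errors, a sparse Riesz condition, the usual penalty, $kh\log p=o(n)$ and $\log h=O(\log p)$. It is shown that the leading model has fiducial probability at least $1-\alpha$, except on an event of probability $O\{kh^{-1/2}\log(1/\alpha)\}$. This bound holds for every $k$-sparse spline signal, however weak, and does not grow with $p$. An example shows that its order is exact, and that the leading model can be disjoint from the true one and change between replications. Corresponding bounds hold for AIC and BIC weights. Lastly, a standardized version of the fiducial odds is shown to give a finite sample lower confidence bound for the probability that the selected model would be selected again.

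## 1 Introduction

Sparse additive models relate a response to many covariates without assuming linearity. They take the form
$$
Y_i=\sum_{j=1}^p f_j(X_{ij})+\sigma\varepsilon_i,\qquad i=1,\ldots,n, \tag{1}
$$
where $p$ may exceed $n$ and most of the $f_j$'s are zero. Throughout this paper the errors are standard normal, independent of each other and of the covariates.

Methods for estimating and selecting the nonzero functions are developed by Meier et al. (2009), Ravikumar et al. (2009) and Huang et al. (2010), among others. Gao et al. (2017) go further and attach a generalized fiducial probability $r(M)$ to every candidate model $M$, building on Lai et al. (2015) and Hannig et al. (2016). They prove that the probability of the true model tends to one under an identifiability condition, which requires the signal to be much larger than the penalty. To form confidence bands, they select a model when it makes up more than half of the fiducial sample. They remark that such a model existed in every data set they examined.

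This remark raises a question. Does a majority model indicate that the data identify the model, or would one appear in any case? Consistency theorems cannot tell, since they exclude the weak signals for which model uncertainty matters.

Overconfidence of Bayesian model probabilities is known in other settings. Following Berk (1966), Yang and Zhu (2018) and Huggins and Miller (2023) show that a posterior can concentrate on a random member of a fixed, finite set of nearly equally misspecified models. Oelrich et al. (2020) compute the variance of the log Bayes factor between two regression models, and identify unshared degrees of freedom as a source of overconfidence. These results do not control near ties among $p^k$ models, nor are they uniform in the signal.

Near ties among many jointly Gaussian scores are studied by Belloni et al. (2024), Ota (2026) and the preprint arXiv:2612.44832. The scores $\log r(M)$, however, involve logarithms of noncentral quadratic forms. Moreover, the separation between competing fits is here produced by the penalty and has to be proved.

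This paper answers the question. Let $h$ be the number of spline coefficients per function, $k$ the largest model size and $\hat M$ the most probable model. Assume a sparse Riesz condition, $kh\log p=o(n)$ and $\log h=O(\log p)$, and use the penalty of Gao et al. (2017) with $\sigma$ fixed. Then, uniformly over all $k$-sparse spline signals,
$$
P\{r(\hat M)<1-\alpha\}\le C\,\frac{k}{\sqrt h}\,\log\frac1\alpha,\qquad 0<\alpha\le\tfrac12 . \tag{2}
$$
Thus the fiducial distribution collapses onto one model when $h\gg k^2$, whether or not that model is right. A correctly specified example with $p\ge n$ attains (2) up to a constant for $\alpha\le1/4$, whenever the right side is below one. In that example $\hat M$ contains no true covariate. To my knowledge, (2) is the first bound of this kind for high dimensional model probabilities that needs no condition on signal strength. The paper also gives a replacement for the majority rule whose error is controlled for every design and mean.

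Section 2 fixes the spline representation. Section 3 describes the model weights that are covered and the replacement rule. Section 4 states the results, Section 5 concludes, and the appendix contains the proofs.

## 2 Spline Modeling and Fiducial Model Probabilities

Each $f_j$ is represented by $h$ centered spline basis functions. Let $Z_j$ be the $n\times h$ matrix of their values at $X_{1j},\ldots,X_{nj}$, and let $V_j$ be its column space. For $M\subseteq\{1,\ldots,p\}$, let $H_M$ be the orthogonal projection onto $V_M=\sum_{j\in M}V_j$. All probabilities are conditional on the covariates unless stated otherwise, so that (1) becomes
$$
y=\mu+\sigma\varepsilon,\qquad \varepsilon\sim N(0,I_n).
$$
Write $e_M=(I-H_M)y$ and $\mathrm{RSS}_M=\|e_M\|^2$. The candidate class is $\mathcal M=\{M:|M|\le k\}$, where $1\le k\le p$.

For a penalty parameter $q>0$, the fiducial probability of Gao et al. (2017) is $r(M)=R(M)/\sum_{M'\in\mathcal M}R(M')$, where, with $m=|M|$,
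$$
R(M)=\tfrac12\,\pi^{-(n-hm)/2}\,\Gamma\!\left(\frac{n-hm}{2}\right)\mathrm{RSS}_M^{-(n-hm-1)/2}\,q^{hm}. \tag{3}
$$
Their theory uses $q=p^{-\gamma}$ for a constant $\gamma$. Let $\hat M$ maximize $r(M)$, with ties broken in a fixed order, and let $\pi_j=\sum_{M\ni j}r(M)$ be the inclusion probability of covariate $j$.

## 3 Methodology

### 3.1 A Class of Model Weights

The analysis uses only the following feature of (3). Up to an additive term that does not depend on $M$,
$$
\log R(M)=-\frac{\nu_{|M|}}2\log\frac{\mathrm{RSS}_M}{n\sigma^2}-\mathrm{pen}_{|M|}. \tag{4}
$$
Here $\nu_m$ and $\mathrm{pen}_m$ are nonrandom and satisfy, for some real number $\lambda$,
$$
n-1\le\nu_0\le n,\qquad 0\le\nu_{m-1}-\nu_m\le h,\qquad |\mathrm{pen}_m-\mathrm{pen}_{m-1}-h\lambda|\le2h. \tag{5}
$$
Indeed, for (3) we have $\nu_m=n-hm-1$ and
$$
\mathrm{pen}_m-\mathrm{pen}_{m-1}=h\log\frac1{q\sigma}+\frac h2\{(\log\Gamma)'(x)-\log(\pi n)\} \tag{6}
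$$
for some $x\in[(n-hk)/2,n/2]$. Since $\log x-1/x\le(\log\Gamma)'(x)\le\log x$, condition (5) holds with $\lambda=\log\{1/(q\sigma)\}$ whenever $n\ge4$ and $kh\le n/2$.

The weights $\exp\{-(n\log\mathrm{RSS}_M+2\lambda h|M|)/2\}$ also satisfy (4) and (5). They include AIC weights ($\lambda=1$) and BIC weights ($\lambda=\frac12\log n$). Section 3.4 of Gao et al. (2017) displays a version of (3) with $m$ in place of $hm$, which is covered with $\lambda=h^{-1}\log\{1/(q\sigma)\}$.

### 3.2 Standardizing the Lead of the Selected Model

Let $\omega(M)=P(\hat M=M)$. Then $\omega(\hat M)$ is the probability that new responses at the same design points would select the same model. It will be seen that $r(\hat M)$ can be close to one while $\omega(\hat M)$ is close to zero. The remedy is to compare the log odds with their sensitivity to the data.

Put $w_M=\nu_{|M|}/\mathrm{RSS}_M$. Let $\hat\rho$ be the largest $\rho\in[0,\frac12\min_M\|e_M\|]$ such that
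$$
\log\frac{r(\hat M)}{r(M)}\ge\rho\,\|w_{\hat M}e_{\hat M}-w_Me_M\|+\rho^2(w_{\hat M}+w_M)\quad\text{for all }M\ne\hat M. \tag{7}
$$
For $\delta\in(0,1)$ define
$$
\bar\sigma^2=\frac{\mathrm{RSS}_{\hat M}}{n-kh-2\sqrt{n\log(|\mathcal M|/\delta)}},\qquad \hat z=\hat\rho/\bar\sigma, \tag{8}
$$
provided that the first denominator is positive. These quantities use only the fits that define $r$.

Let $\Phi$ be the standard normal distribution function. The proposed rule reports $\hat M$ when $\hat z$ exceeds a normal quantile $z$, together with the lower bound $\Phi(\hat z-z)$ for $\omega(\hat M)$. The quantile needs no multiplicity adjustment.

## 4 Theoretical Properties

Define
$$
\Lambda=h\max(1,\lambda),\qquad L=\log(p+\Lambda),\qquad \Theta=k\sqrt{L/\Lambda}.
$$
For large $\lambda$, the number $\Lambda$ is essentially the penalty per function. The following conditions will be used.

**(B1)** Each $V_j$ has dimension $h$. There is $\kappa\in(0,1]$ such that $\|\sum_{j\in S}v_j\|^2\ge\kappa\sum_{j\in S}\|v_j\|^2$ whenever $|S|\le2k$ and $v_j\in V_j$.

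**(B2)** The mean is $\mu=\mu_0+b$, where $\mu_0\in V_{M_0}$ for some $M_0\in\mathcal M$. The remainder satisfies $\|b\|^2\le n\sigma^2$, and $\|H_Sb\|^2\le k\Lambda\sigma^2$ whenever $|S|\le2k$.

**(B3)** $k\Lambda\le c_0n$, where $c_0>0$ is a small constant depending only on $\kappa$.

Condition (B1) is the lower half of the sparse Riesz condition (Zhang and Huang, 2008), stated for groups. Some such condition is needed, because duplicated covariates share their probability equally. Condition (B2) includes exact spline representation, $b=0$, and also permits approximation error that no small model can explain. No bound, upper or lower, is placed on $\mu_0$.

**Theorem 1.** *Suppose that the weights satisfy (4) and (5), and that (B1)–(B3) hold. There is a constant $C$, depending only on $\kappa$, with the following properties.*

*(i) For every $0<\alpha\le1/2$,*
$$
P\{r(\hat M)<1-\alpha\}\le C\Theta\log(1/\alpha).
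$$

*(ii) If $\Theta\le c_0$, there is an event $\Omega$ with $P(\Omega)\ge1-(p+\Lambda)^{-1}$ such that, for every $u\ge1$,*
$$
E\left[1_\Omega\sum_{M\in\mathcal M}\frac{r(M)}{r(M)+e^{-u}\{1-r(M)\}}\right]\le e^{C\Theta u}. \tag{9}
$$

*(iii) If $\lambda\ge12$, then $E\sum_{j=1}^p\pi_j(1-\pi_j)\le C\Theta$, whatever the size of $\Theta$.*

Take $q=p^{-\gamma}$ with $\gamma>0$ and $\sigma$ fixed, and let $p\to\infty$ with $\log h=O(\log p)$. Then $\Theta\asymp k/\sqrt h$, and part (i) gives (2). For bounded $k$, collapse occurs however slowly the number of knots grows. For an arbitrary $q$ we have $\Theta\le k\{\log(p+h)/h\}^{1/2}$. Hence no penalty allowed by (B3) prevents collapse when $h\gg k^2\log(p+h)$.

The joint fiducial distribution of the model and its parameters is at total variation distance $1-r(\hat M)$ from its conditional version given $\hat M$. The latter yields the classical $t$ and $\chi^2$ intervals. When $\Theta\to0$, the fiducial distribution therefore agrees asymptotically with the one obtained by treating the selected model as fixed in advance.

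Part (ii) implies that, on $\Omega$, the expected number of models with $r(M)\ge\eta$ is at most $2\eta^{-C\Theta}$ for $\eta\le1/e$. For Poisson–Dirichlet weights with parameters $(\theta,0)$, a size-biased pick has the Beta$(1-\theta,\theta)$ law (Pitman and Yor, 1997), so the sum in (9) has expectation exactly $e^{\theta u}$. In this sense $r$ is at least as concentrated as Poisson–Dirichlet weights with parameter $C\Theta<1$. Part (iii) remains informative for large $k$. In the setting of (2), two fiducial draws differ on average in only $O(k/\sqrt h)$ covariates.

The next example shows that (2) cannot be improved. Fix $a\ge1$ and $\gamma>0$, and put $p=\lceil n^a\rceil$, $q=p^{-\gamma}$, $\sigma=1$ and $N=\lceil n^{1/100}\rceil$. Use splines on $[0,1]$ with fixed degree at least one, equally spaced knots and zero integral. Choose an orthonormal basis $\varphi_1,\ldots,\varphi_h$ with $\varphi_1(x)=\sqrt3(2x-1)$.

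The rows of the design are independent and identically distributed. Each row contains $B\ge1$ independent blocks, and each block has 24 *active* covariates and $N$ *proxies*. Given a latent symmetric sign $U$, the covariates of a block are independent with densities
$$
1+U\varphi_1(x)/5\quad\text{(active)},\qquad 1+U\varphi_1(x)/2\quad\text{(proxy)}.
$$
All other covariates are independent and uniform. Thus every marginal is uniform and the joint density is continuous. The true model $M_0$ consists of the $m_0=24B$ active covariates, with
$$
f_j=\tau\varphi_1,\qquad n\tau^2=\tfrac25\Lambda_0,\qquad \Lambda_0=h\log\{1/(q\sqrt{2\pi})\}.
$$

**Theorem 2.** *There are constants $h_0$ and $c>0$, depending only on $a$, $\gamma$ and the spline degree, such that the following holds for the weights (3). Let $n\to\infty$ with $h_0\le h\le n^{1/100}$ and $m_0\le k\le n^{1/100}$. On a set of designs whose probability tends to one, (B1)–(B3) hold with $\kappa=1/2$ and $b=0$, and:*

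*(i) for all large $n$ and all $0<\alpha\le1/4$,*
$$
P\{r(\hat M)<1-\alpha\}\ge c\min\{1,\;m_0h^{-1/2}\log(1/\alpha)\};
$$

*(ii) if $m_0/\sqrt h\to\infty$, then $r(\hat M)\to0$ in probability;*

*(iii) $P(\hat M\ne\emptyset,\ \hat M\cap M_0=\emptyset)\to1$ and $\max_M\omega(M)\to0$.*

Taking $k\asymp m_0$ shows that $h\asymp k^2$ is the boundary for collapse. When $h\gg k^2$, the two theorems together give fiducial probability tending to one to a model that contains no true covariate and would almost never be selected again. There is no conflict with the consistency theorem of Gao et al. (2017). Here the signal is comparable to the penalty, so their identifiability condition fails.

The last result justifies the rule of Section 3.2. Write $\Delta(M)=\|(I-H_M)\mu_0\|^2$.

**Theorem 3.** *Suppose that the weights satisfy (4) and (5), and that $\bar\sigma$ in (8) is defined.*

*(i) For every design, every $\mu\in\mathbb R^n$, every $\sigma>0$ and every $z\ge0$,*
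$$
P\{\hat z>z\ \text{ and }\ \omega(\hat M)<\Phi(\hat z-z)\}\le2\Phi(-z)+\delta .
$$

*(ii) Assume (B1)–(B3) with $b=0$ and with $\kappa$ and $\delta$ fixed. Suppose that $\lambda\to\infty$, $L=o(\Lambda)$, and $\Delta(M)>400k\Lambda\sigma^2$ for every $M\in\mathcal M$ not containing $M_0$. Then $P(\hat M=M_0,\ \hat z\ge c\sqrt\Lambda)\to1$ for a constant $c>0$.*

With $z=1.96$, the probability of reporting a model with $\omega(\hat M)\le1/2$ is at most $0.05+\delta$. The signal condition in part (ii) follows from the identifiability condition of Gao et al. (2017) when $q=p^{-\gamma}$ and $k\asymp|M_0|$. Under the conditions of part (ii), the rule therefore still reports the true model.

Comparing a winner with its rivals without a multiplicity correction is the idea of rank verification (Hung and Fithian, 2019). Standardized gaps between Gaussian scores also appear in arXiv:2612.38403. The link between distance to a decision boundary and Gaussian probabilities is used by Efron and Tibshirani (1998) and Cohen et al. (2019).

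Two remarks complete this section. First, Theorem 1(i) extends to Zellner's $g$-prior when $g\ge n+\|\mu\|^2/\sigma^2$. With prior density $1/\sigma$ and model prior proportional to $\eta^{|M|}$, the posterior is proportional to
$$
\eta^{|M|}(1+g)^{-h|M|/2}(\mathrm{RSS}_M+\|y\|^2/g)^{-n/2}.
$$
On the event of Lemma 2 below, deleting $\|y\|^2/g$ changes every weight by a bounded factor. The resulting weights satisfy (4) and (5) with $\lambda=\frac12\log(1+g)-h^{-1}\log\eta$.

Second, in practice $r$ is renormalized over a data-dependent list of candidates. If the list contains $\hat M$, this only increases $r(\hat M)$, so Theorem 1(i) still applies. Theorem 3 requires (7) to be checked over all of $\mathcal M$.

## 5 Conclusion

Under Gaussian errors and (B1)–(B3), the fiducial distribution has a dominant model for every sparse signal once $\Theta$ is small. With the usual penalty this means $h\gg k^2$, and that order is exact. A majority model is then not evidence that selection has succeeded, whereas a large standardized lead certifies reproducibility. The constants have not been optimized, so the results give no numerical verdict on an analysis with very few knots. The exact size of fiducial sets when $k\gg\sqrt h$ remains open.

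## Appendix A: Technical Details

Two standard results are used. The first is due to Laurent and Massart (2000):
$$
P(\chi^2_d\ge d+2\sqrt{dx}+2x)\le e^{-x},\qquad P(\chi^2_d\le d-2\sqrt{dx})\le e^{-x}. \tag{10}
$$
The lower tail bound also holds for noncentral variables, which are stochastically larger. The second is the Gaussian isoperimetric inequality (Borell, 1975). For a Borel set $A$ and $t\ge0$,
$$
P\{\operatorname{dist}(y,A^c)>t\sigma\}\le\Phi[\Phi^{-1}\{P(y\in A)\}-t]. \tag{11}
$$
Since (4) depends only on $y/\sigma$, we take $\sigma=1$. Constants $c$ and $C$ may change from line to line.

### A.1 Lemmas

The plan is to move the data slightly towards each model and show that the resulting images cannot overlap much. This adapts the injection in Ta-Shma's (2015) proof of the isolation lemma of Mulmuley et al. (1987), with monotonicity used as in Minty (1962). We write $r_y$ when the dependence on $y$ matters.

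**Lemma 1.** *Let $y$ have density $\psi$. For each $M\in\mathcal M$, let $T_M$ be an invertible affine map with Jacobian determinant $J_M$, and let $G_M$ be a Borel set on which $r_y$ is strictly positive. Let $d$ be a symmetric function on pairs of models with $d(M,M)=0$. Suppose that:*

*(a) $\psi(T_My)|J_M|\ge e^{-\eta}\psi(y)$ for $y\in G_M$;*

*(b) whenever $y\in G_M$, $y'\in G_{M'}$ and $T_My=T_{M'}y'$,*
$$
r_y(M')\,r_{y'}(M)\ge e^{2d(M,M')}\,r_y(M)\,r_{y'}(M').
$$

*Then*
$$
E\sum_M1_{G_M}(y)\,\frac{r_y(M)}{\sum_{M'}r_y(M')e^{-d(M,M')}}\le e^\eta .
$$

*Proof.* Fix $x\in\mathbb R^n$, put $y_M=T_M^{-1}x$, and let $\mathcal A=\{M:y_M\in G_M\}$. For $M\in\mathcal A$ define
$$
A_{MM'}=e^{-d(M,M')}\frac{r_{y_M}(M')}{r_{y_M}(M)},\qquad F_M=\Big(\sum_{M'\in\mathcal M}A_{MM'}\Big)^{-1}.
$$
By (b), $A_{MM'}A_{M'M}\ge1$ for $M,M'\in\mathcal A$. The arithmetic–geometric mean inequality gives
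$$
\sum_{M\in\mathcal A}F_M\ge\sum_{M,M'\in\mathcal A}F_M^2A_{MM'}
=\sum_{M,M'\in\mathcal A}\frac{F_M^2A_{MM'}+F_{M'}^2A_{M'M}}2\ge\Big(\sum_{M\in\mathcal A}F_M\Big)^2 .
$$
Hence $\sum_{M\in\mathcal A}F_M\le1$. Integrate this against $\psi(x)\,dx$, substitute $x=T_My$ in the term indexed by $M$, and apply (a). $\square$

The next two lemmas assume the conditions of Theorem 1 and, for a large constant $C_0=C_0(\kappa)$,
$$
\Lambda\ge C_0L,\qquad\text{and also}\quad h\ge C_0kL\ \text{ if }\lambda<12. \tag{12}
$$
For small $c_0$, the inequality $\Theta\le c_0$ implies (12). When $\lambda<12$ we enlarge $M_0$ to size $k$, which preserves (B2). Note that $n/2\le\nu_m\le n$ and $|\mathcal M|\le e^{kL}$.

Put $\xi=y-\mu_0$ and $g_j(M)=\mathrm{RSS}_{M\setminus\{j\}}-\mathrm{RSS}_M$. Call $M$ *regular at $y$* if
$$
\Delta(M)\le400k\Lambda\qquad\text{and}\qquad g_j(M)\ge\Lambda/24\ \text{ for all }j\in M .
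$$

**Lemma 2.** *There is a set $\Omega$ with $P(y\in\Omega)\ge1-e^{-L}$ on which, for all $M\in\mathcal M$ and $|S|\le2k$,*
$$
n/2\le\|\xi\|^2\le3n,\qquad \|H_S\xi\|\le5\sqrt{k\Lambda}, \tag{13}
$$
$$
\|H_S\varepsilon\|^2\le h|S|+14k\sqrt{\Lambda L},\qquad \langle\varepsilon,H_M\mu-\mu_0\rangle\le\sqrt{6kL}\,\|H_M\mu-\mu_0\|. \tag{14}
$$
*On $\Omega$, every model has $\mathrm{RSS}_M\ge0.4n$, every regular model has $\mathrm{RSS}_M\le3.5n$, and the irregular models have total probability at most $e^{-\Lambda/4}$ under $r$.*

*Proof.* Since $\xi=b+\varepsilon$ and $\|b\|^2\le n$, the first part of (13) fails with probability at most $3e^{-cn}$. There are at most $e^{2kL}$ sets $S$. Thus (10) with $x=4kL$ gives the first part of (14), with failure probability at most $e^{-2kL}$. It implies $\|H_S\varepsilon\|\le4\sqrt{k\Lambda}$, and (B2) then gives the second part of (13). The second part of (14) fails with probability at most $e^{kL}e^{-3kL}$.

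If $\lambda<12$, we also require $g_j(M)\ge h/2$ for all $M$ and all $j\in M$. Each $g_j(M)$ is a noncentral $\chi^2_h$ variable, so this fails with probability at most $ke^{kL-h/16}$. In this case $h/2\ge\Lambda/24$. Let $\Omega$ be the set where all these requirements hold. By (12) and (B3), its complement has probability at most $e^{-L}$.

Now let $y\in\Omega$. With $S=M\cup M_0$,
$$
\mathrm{RSS}_M=\|\xi\|^2-\|H_S\xi\|^2+\|(I-H_M)\mu_0+(H_S-H_M)\xi\|^2 . \tag{15}
$$
Therefore $\mathrm{RSS}_M\ge n/2-25k\Lambda\ge0.4n$. If $\Delta(M)\le400k\Lambda$, then $\mathrm{RSS}_M\le3n+625k\Lambda\le3.5n$. By (4),
$$
\log\frac{r(M)}{r(M')}=-\frac{\nu_{|M|}}2\log\frac{\mathrm{RSS}_M}{\mathrm{RSS}_{M'}}-\frac{\nu_{|M|}-\nu_{|M'|}}2\log\frac{\mathrm{RSS}_{M'}}n-\mathrm{pen}_{|M|}+\mathrm{pen}_{|M'|}. \tag{16}
$$

**Case 1: $\Delta(M)>400k\Lambda$.** Since $\mathrm{RSS}_{M_0}\le\|\xi\|^2\le3n$, identity (15) gives
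$$
\mathrm{RSS}_M-\mathrm{RSS}_{M_0}\ge\Delta(M)-10\sqrt{k\Lambda\Delta(M)}\ge\Delta(M)/2 .
$$
Also $\mathrm{pen}_{|M_0|}-\mathrm{pen}_{|M|}\le3k\Lambda$, because either the penalties increase or $|M_0|=k$. Using $\log(1+x)\ge\min(x,1)/2$ in (16), we obtain
$$
\log\frac{r(M)}{r(M_0)}\le-\frac{\min\{\Delta(M),6n\}}{48}+4k\Lambda\le-\frac{\min\{\Delta(M),6n\}}{96}\le-4k\Lambda . \tag{17}
$$
These models have total probability at most $e^{kL-4k\Lambda}$.

**Case 2: $\Delta(M)\le400k\Lambda$ and $g_j(M)<\Lambda/24$ for some $j\in M$.** On $\Omega$ this requires $\lambda\ge12$, so $h\le\Lambda/12$. By (16),
$$
\log\frac{r(M)}{r(M\setminus\{j\})}\le\tfrac54g_j(M)+3h-\Lambda\le-\Lambda/2 .
$$
A given model arises as $M\setminus\{j\}$ in at most $p$ ways, so these models have total probability at most $pe^{-\Lambda/2}$. Adding the two cases and using (12) completes the proof. $\square$

**Lemma 3.** *Let $G_M=\{y\in\Omega:M\text{ is regular at }y\}$. For $0<u\le\sqrt{\Lambda L}$,*
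$$
E\sum_M1_{G_M}(y)\,\frac{r(M)}{\sum_{M'}r(M')e^{-u|M\triangle M'|}}\le e^{C\Theta u}. \tag{18}
$$

*Proof.* Apply Lemma 1 with $d(M,M')=u|M\triangle M'|$ and
$$
T_My=y+s(H_My-\mu_0),\qquad s=768u/(\kappa\Lambda).
$$
By (12), $s\le1$.

*Condition (a).* Here $J_M=(1+s)^{h|M|}$ and $H_My-\mu_0=H_M\varepsilon+(H_M\mu-\mu_0)$. On $G_M$ we have $\|H_My-\mu_0\|\le25\sqrt{k\Lambda}$ and $\|H_M\mu-\mu_0\|\le21\sqrt{k\Lambda}$. By (14) and $\log(1+s)\ge s-s^2/2$,
$$
\begin{aligned}
\log\frac{\psi(T_My)J_M}{\psi(y)}
&=h|M|\log(1+s)-s\langle\varepsilon,H_My-\mu_0\rangle-\frac{s^2}2\|H_My-\mu_0\|^2\\
&\ge-C(sk\sqrt{\Lambda L}+s^2k\Lambda)\ \ge\ -C\Theta u .
\end{aligned}
$$

*Condition (b).* Let $y\in G_M$ and $y'\in G_{M'}$ satisfy $T_My=T_{M'}y'$. Put $S=M\cup M'$. Then
$$
y'=y+sv,\qquad v=H_My-H_{M'}y'\in V_S .
$$
For $j\in M\setminus M'$, the component of $v$ in $V_j$ is that of $H_My$. Its squared norm is at least $\operatorname{dist}^2(H_My,V_{M\setminus\{j\}})=g_j(M)$. The same argument applies at $y'$ for $j\in M'\setminus M$. Regularity and (B1) give
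$$
\|v\|^2\ge\kappa\Lambda|M\triangle M'|/24 . \tag{19}
$$

For $0\le t\le s$, put $y_t=y+tv$, $e=(I-H_M)y_t$ and $e'=(I-H_{M'})y_t$. Then
$$
e'-e=v+tH_Mv+(s-t)H_{M'}v,
$$
so that $\langle e'-e,v\rangle\ge\|v\|^2$ and $\|e'-e\|\le2\|v\|$.

The second bound in (13) holds at $y$ and $y'$, and hence along the segment. With regularity this gives $\|H_Se\|,\|H_Se'\|\le25\sqrt{k\Lambda}$. The components of $e$ and $e'$ orthogonal to $V_S$ both equal $(I-H_S)y$. Lemma 2 and (B3) therefore imply
$$
\|e\|^2,\|e'\|^2\in[n/3,4n],\qquad \big|\|e\|^2-\|e'\|^2\big|\le100\sqrt{k\Lambda}\,\|v\|.
$$
Put $w=\nu_{|M|}/\|e\|^2$ and $w'=\nu_{|M'|}/\|e'\|^2$, so that $w'\ge1/8$. By (19) and $|M\triangle M'|\le2k$,
$$
|\nu_{|M|}-\nu_{|M'|}|\le\Lambda|M\triangle M'|\le C\sqrt{k\Lambda}\,\|v\|.
$$
It follows that $|w-w'|\le C\sqrt{k\Lambda}\,\|v\|/n$. Since $|\langle e,v\rangle|\le25\sqrt{k\Lambda}\,\|v\|$, condition (B3) gives
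$$
\frac{d}{dt}\log\frac{r_{y_t}(M)}{r_{y_t}(M')}=w'\langle e'-e,v\rangle+(w'-w)\langle e,v\rangle
\ge\Big(\frac18-\frac{Ck\Lambda}n\Big)\|v\|^2\ge\frac{\|v\|^2}{16}.
$$
By (19), the integral over $[0,s]$ is at least $2u|M\triangle M'|$. This is (b). $\square$

### A.2 Proof of Theorem 1

**Part (ii).** Put $F(x)=x/\{x+e^{-u}(1-x)\}$ and $\Psi=\sum_MF\{r(M)\}$. Suppose first that $1\le u\le\sqrt{\Lambda L}$. The denominator in (18) is at most $r(M)+e^{-u}\{1-r(M)\}$, so the regular models contribute at most $e^{C\Theta u}$ to $E(1_\Omega\Psi)$. The irregular models contribute at most $e^{u-\Lambda/4}\le e^{-\Lambda/8}\le C\Theta u$. This proves (9) after enlarging $C$. For $u>\sqrt{\Lambda L}$, use $\Psi\le|\mathcal M|\le e^{kL}\le e^{\Theta u}$.

**Part (i).** Let $u=\log(2/\alpha)$. We may assume $\Theta\le c_0$ and $\Theta u\le1$, since otherwise the claim is trivial for large $C$.

The function $F$ is increasing and concave, with $F(0)=0$ and $F(x)\ge x$. Thus it is subadditive and $\Psi\ge1$. Since $e^{-u}\le1/4$, we also have $F(x)-x\ge F(x)/3$ for $x\le1/2$. Every model other than $\hat M$ has probability at most $1/2$. So, if $r(\hat M)<1-\alpha$,
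$$
\Psi-1\ge\frac13\sum_{M\ne\hat M}F\{r(M)\}\ge\frac{F(\alpha)}3\ge\frac29 .
$$
Using $P(\Omega^c)\le1/\Lambda\le C\Theta$, we conclude that
$$
P\{r(\hat M)<1-\alpha\}\le P(\Omega^c)+\tfrac92\{e^{C\Theta u}-P(\Omega)\}\le C\Theta\log(1/\alpha).
$$

**Part (iii).** The sum is at most $k$, so we may assume $\Lambda\ge C_0L$. Then (12) holds. Put $\bar d(M)=\sum_{M'}r(M')|M\triangle M'|$ and $u=1/(2k)$. Since $e^{-x}\le1-x/2$ on $[0,1]$, inequality (18) gives
$$
E\sum_M1_{G_M}r(M)\{1+u\bar d(M)/2\}\le1+C\Theta u .
$$
By Lemma 2, $E\sum_M1_{G_M^c}r(M)\le e^{-L}+e^{-\Lambda/4}\le C/\Lambda$. As $\bar d\le2k$, it follows that
$$
2E\sum_j\pi_j(1-\pi_j)=E\sum_Mr(M)\bar d(M)\le C\Theta+Ck/\Lambda\le C\Theta. \qquad\square
$$

### A.3 Proof of Theorem 2

The proof reduces each block to a version of the random energy model of Derrida (1981). Constants do not depend on $h_0$. Note that $\Lambda_0\sim\Lambda\asymp h\log n$.

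**Step 1: the design.** Let $Z=(Z_1,\ldots,Z_p)$ and $\hat\Sigma=Z^\top Z/n$, and let $\Sigma$ be its expectation over the design. A subscript $S$ selects the coordinates belonging to the covariates in $S$.

Within a block, $\varphi_1(X_j)=\rho_jU+\eta_j$, where $\rho_j=1/5$ for active covariates and $\rho_j=1/2$ for proxies. The $\eta_j$ have variances $1-\rho_j^2$ and are uncorrelated with each other and with $U$. The variables $\varphi_i(X_j)$ with $i\ge2$ are uncorrelated with all the others. Hence $\Sigma\succeq\frac34I$.

Equivalence of norms for polynomials on one knot interval gives $\|\varphi_i\|_\infty\le C\sqrt h$. By Hoeffding's inequality, with probability at least $1-1/n$ all entries of $\hat\Sigma-\Sigma$ are $O(h\sqrt{\log n/n})$. Fix such a design. For large $n$,
$$
\|\hat\Sigma_S-\Sigma_S\|\le n^{-0.45}\qquad\text{whenever }|S|\le2n^{0.02}. \tag{20}
$$
This gives (B1) with $\kappa=1/2$. Conditions (B2) and (B3) are immediate.

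**Step 2: the weights.** Write $\mu=Z\beta$, and put
$$
W=n^{-1/2}Z^\top y,\qquad W^0=n^{-1/2}Z^\top\varepsilon,\qquad \bar W=\sqrt n\,\Sigma\beta .
$$
We have $\|\bar W_j\|^2\le C\Lambda$, and (20) gives $\|W_j-\bar W_j-W_j^0\|=O(n^{-0.43})$. By (10), with probability $1-O(1/n)$,
$$
\max_j\|W_j^0\|^2\le C(h+\log n),\qquad \big|\|\varepsilon\|^2-n\big|\le n^{0.51}.
$$
The approximations in Steps 2–4 hold on this event.

On it, $\|y\|^2=n+O(n^{0.51})$ and $\|H_My\|^2=W_M^\top\hat\Sigma_M^{-1}W_M=O(k\Lambda)$. By (6), the penalty increments equal $\Lambda_0+O(kh^2/n)$. Substitute $\mathrm{RSS}_M=\|y\|^2-\|H_My\|^2$ into (4), expand the logarithm and use (20). Uniformly over $\mathcal M$, and up to a term not depending on $M$,
$$
\log R(M)=Q(M)+O(n^{-0.4}),\qquad Q(M)=\tfrac12W_M^\top\Sigma_M^{-1}W_M-\Lambda_0|M|.
$$
The function $Q$ is additive over the $B$ blocks and the set of remaining covariates.

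**Step 3: each block selects one proxy.** The signal of a block is $\tau$ times $4.8U+\sum_{j\text{ active}}\eta_j$. Let $\mathrm{EV}(A)$ be the variance of the projection of the latter variable on the spline functions of a subset $A$ of the block.

A set of $t$ proxies explains the fraction $t/(t+3)$ of the variance of $U$, so its $\mathrm{EV}$ is $23.04\,t/(t+3)$. The first proxy contributes $5.76$ and each further proxy contributes less than $3.84$. After projection on any set of proxies, the active variables have residual covariance at least $0.96I$. Each has covariance between $0$ and $1.92$ with the residual signal. They therefore contribute at most $1.92^2/0.96=3.84$ each. It follows that $\mathrm{EV}(A)-5|A|$ equals $0.76$ for a single proxy, and is at most $-0.2|A|$ for every other nonempty $A$. The latter bound also holds for sets of remaining covariates, for which $\mathrm{EV}=0$.

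Since $\bar W_A^\top\Sigma_A^{-1}\bar W_A=n\tau^2\mathrm{EV}(A)$, for large $h_0$ and $n$ we have
$$
\Big|Q(A)-\frac{\Lambda_0}5\{\mathrm{EV}(A)-5|A|\}\Big|\le C|A|\sqrt{\Lambda(h+\log n)}\le\frac{\Lambda_0|A|}{50}.
$$
Thus $Q\ge\Lambda_0/10$ for a single proxy, $Q(\emptyset)=0$, and $Q(A)\le-\Lambda_0|A|/50$ otherwise. For large $h_0$, both $e^{-\Lambda_0/10}$ and $\sum_{m\ge1}(pe^{-\Lambda_0/50})^m$ are at most $1/n$.

Call a model a *transversal* if it consists of exactly one proxy from each block. All transversals belong to $\mathcal M$. The preceding bounds show that $\hat M$ is a transversal, and that all other models together have probability $O(B/n)$.

**Step 4: independent scores.** Let $\mathcal P$ be the set of proxies, and put $\tilde W=\Sigma_{\mathcal P}^{1/2}\hat\Sigma_{\mathcal P}^{-1/2}W^0_{\mathcal P}$. This vector is exactly $N(0,\Sigma_{\mathcal P})$. The square root is Lipschitz in operator norm on matrices bounded below by $I/2$, so (20) gives $\|\tilde W-W^0_{\mathcal P}\|=O(n^{-0.43})$. With $\ell_j=\frac12\|\bar W_j+\tilde W_j\|^2$, every transversal therefore satisfies
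$$
r(M)=\{1+O(n^{-0.4})\}\prod_{j\in M}\frac{e^{\ell_j}}{\sum_{i\sim j}e^{\ell_i}}, \tag{21}
$$
where $i\sim j$ runs over the proxies in the block of $j$.

Scores in different blocks are independent. Those of one block have the joint law of
$$
\ell_j=\tfrac12\big(m_*+\zeta_0/2+\sqrt3\,\zeta_j/2\big)^2+\chi_j/2,\qquad j=1,\ldots,N .
$$
Here $m_*=2.4\sqrt n\,\tau\asymp\sqrt{h\log n}$, the $\zeta_i$ are standard normal, the $\chi_j$ are $\chi^2_{h-1}$, and all these variables are independent.

**Step 5: the gap within a block.** Put $t_n=3\sqrt{\log n}$. Let $\mathcal E_j$ be the event that

- $|\zeta_i|\le t_n$ for all $i\in\{0,\ldots,N\}\setminus\{j\}$;
- $|\chi_i-h|\le C(\sqrt{h\log n}+\log n)$ for all $i$;
- $\zeta^*:=\max_{i\ge1,\,i\ne j}\zeta_i\ge1.2\sqrt{\log N}$.

This event does not involve $\zeta_j$, and $P(\mathcal E_j^c)\le n^{-2}$ for large $n$.

Take $h_0$ and $n$ large. On $\mathcal E_j$, the score $\ell_j$ increases with $\zeta_j$ on $[-2t_n,\infty)$, with slope between $m_*/2$ and $m_*$ on $[-2t_n,2t_n]$. Also $|\chi_i-\chi_j|/2\le0.05\,m_*\sqrt{\log N}$ for all $i$. Hence $\ell_j=\max_{i\ne j}\ell_i$ at a value $\zeta_j=z_j$ within $0.1\sqrt{\log N}$ of $\zeta^*$. In particular, $z_j\ge1.1\sqrt{\log N}$.

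On $\mathcal E_j$, proxy $j$ leads its block if $\zeta_j>z_j$. If $|\zeta_j|\le t_n$, it leads by more than $t$ only when $\zeta_j>z_j+t/m_*$. Since $\Phi(-z-x)\le e^{-zx}\Phi(-z)$ for $z,x\ge0$,
$$
P(j\text{ leads by more than }t)\le e^{-t\sqrt{\log N}/m_*}P(j\text{ leads})+2n^{-2}.
$$
Summing over $j$, the gap between the two largest scores satisfies
$$
P(\text{gap}>t)\le e^{-ct/\sqrt h}+2Nn^{-2}. \tag{22}
$$

**Step 6: conclusions.** For (i), take $t=\log\{1/(2\alpha)\}\ge\frac12\log(1/\alpha)$. Suppose that some block has gap at most $t$. By (21), exchanging one proxy of $\hat M$ produces a model with probability at least $0.9e^{-t}r(\hat M)$. Then $r(\hat M)\le(1+1.8\alpha)^{-1}<1-\alpha$. By (22) and independence, this happens with probability at least $1-e^{-cBt/\sqrt h}-O(1/n)$. As $h\le n^{1/100}$, part (i) follows.

For (ii), the number $K$ of blocks with gap at most one is binomial with mean at least $cB/\sqrt h\to\infty$. By (21), $r(\hat M)\le2(1+e^{-1})^{-K}$ with probability tending to one.

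The first claim of (iii) follows from Step 3. By (21), a proxy $j$ can belong to $\hat M$ only if its score is within one of the block maximum. Outside an event of probability $O(1/n)$, this requires $\zeta_j\ge z_j-2/m_*\ge\sqrt{\log N}$. Hence $\max_M\omega(M)\le N^{-1/2}+O(1/n)$. $\square$

### A.4 Proof of Theorem 3

**Part (i).** We first show that $\hat M$ is constant on the open ball of radius $\hat\rho$ around $y$. Let $\|v\|=\rho<\hat\rho$. For any $M$, the inequality $\log(1+x)\le x$ gives
$$
\log\frac{\|(I-H_M)(y+v)\|}{\|e_M\|}\le\frac{\langle e_M,v\rangle+\rho^2/2}{\|e_M\|^2}.
$$
Projecting on $e_M$ and using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
$$
\log\frac{\|(I-H_M)(y+v)\|}{\|e_M\|}\ge\frac{\langle e_M,v\rangle-\rho^2}{\|e_M\|^2}.
$$
Apply the first bound to $\hat M$ and the second to a rival $M$. The log odds of $\hat M$ against $M$ decrease by at most the right side of (7). As $\rho<\hat\rho$, they remain positive.

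By (10) and a union bound, $P(\bar\sigma<1)\le\delta$. Let $A_M=\{y:\hat M(y)=M\}$ and $x_M=\Phi^{-1}\{\omega(M)\}$. If the event in part (i) occurs with $\hat M=M$ and $\bar\sigma\ge1$, then
$$
\operatorname{dist}(y,A_M^c)\ge\hat z>z+\max(x_M,0).
$$
This has probability zero when $\omega(M)\in\{0,1\}$. Otherwise, by (11), its probability is at most
$$
\Phi\{\min(x_M,0)-z\}\le2\Phi(-z)\,\Phi\{\min(x_M,0)\}\le2\Phi(-z)\,\omega(M).
$$
The first inequality holds because $\Phi$ is log-concave, so that $\Phi(x-z)/\Phi(x)$ is nondecreasing in $x$. Summing over $M$ proves (i).

**Part (ii).** Condition (12) holds eventually and $P(\Omega)\to1$. For $M\ne M_0$, put
$$
D_M=\begin{cases}\min\{\Delta(M),6n\},&M\not\supseteq M_0,\\ \Lambda|M\setminus M_0|,&M\supseteq M_0.\end{cases}
$$
Then $\Lambda\le D_M\le6n$. By (10) and a union bound, with probability tending to one, every superset of $M_0$ with $t$ extra covariates satisfies
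$$
\mathrm{RSS}_{M_0}-\mathrm{RSS}_M\le t(2h+6L)=o(D_M).
$$
Work on the intersection of this event with $\Omega$. Formula (16) for supersets, and (17) for the other models, give $\log\{r(M_0)/r(M)\}\ge D_M/96$. Thus $\hat M=M_0$.

Next we bound the norm in (7). If $\Delta(M)>6n$, it is $O(\sqrt n)$, because all residual sums of squares are at least $0.4n$. Otherwise (13), (15) and the preceding display show that
$$
\|e_M-e_{M_0}\|^2+|\mathrm{RSS}_M-\mathrm{RSS}_{M_0}|+|\nu_{|M|}-\nu_{|M_0|}|\le CD_M,
$$
and hence $|w_M-w_{M_0}|\le CD_M/n$. In both cases
$$
\|w_Me_M-w_{M_0}e_{M_0}\|\le C\sqrt{D_M},\qquad w_M+w_{M_0}\le5 .
$$
Therefore (7) holds with $\rho=c\sqrt\Lambda$, which is less than $\frac12\min_M\|e_M\|$ for small $c$. Finally, $\log|\mathcal M|\le kL=o(n)$, so $\bar\sigma^2\le6$ eventually. This proves (ii). $\square$
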